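# Nondeterministic state complexity of k words of equal length

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyde showed that about $n/2$ states suffice for a nondeterministic finite automaton to accept a given word of length $n$ and no other word of that length. We ask how many states are needed for a set of $k$ binary words. In the worst case the order $kn$ cannot be improved. For almost all sets, however, the answer is

$$(1+o(1))\,\frac{kn}{\log_2 k}.$$

Both statements hold for $n^{\omega(\log\log n)}\le k\le 2^{o(n)}$. Thus knowing the length of the input, which saves Hyde a factor of 2, saves a factor of $\log_2 k$ on a typical set.

## Introduction

Take the two words

$$0\,110\,00\qquad\text{and}\qquad 10\,110\,1.$$

An automaton that accepts both could save states by reading the two copies of $110$ along the same path. It would then also accept the hybrids $0\,110\,1$ and $10\,110\,00$. But these have lengths 5 and 7, so they do no harm if the input is known to have length 6. A longer list of words offers more common factors. It also brings a new danger: a path may switch between words several times, gaining as many letters as it loses. We shall determine how far such sharing can go.

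Our NFAs have one start state and no $\epsilon$-transitions, and $L(M)$ is the language of $M$. Logarithms are to base 2.

**Definition 1** (Kjos-Hanssen, Felix, Kim, Lamb and Takahashi [11])**.** For $F\subseteq\{0,1\}^n$, let $s'_N(F)$ be the least $q$ such that some NFA $M$ with $q$ states satisfies $L(M)\cap\{0,1\}^n=F$.

This is the *length-restricted nondeterministic state complexity* of $F$. It also appears in [9] as word-based automatic complexity. If we demand $L(M)=F$ instead, we get the ordinary nondeterministic state complexity $\mathrm{nsc}(F)$.

**Theorem 2** (Hyde [8])**.** *Every word $x$ of length $n$ is accepted by an NFA with at most $\lfloor n/2\rfloor+1$ states that has only one accepting path of length $n$. In particular $s'_N(\{x\})\le\lfloor n/2\rfloor+1$.*

Kjos-Hanssen [10] showed that, with the one-path requirement, this is asymptotically optimal for almost all $x$. For sets of $k$ words, the Chambers–Hyde bound [9, Theorem 28] gives roughly $kn/2$ states.

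At the other extreme are sets of unrestricted size. Champarnaud and Pin [2] found their maximal deterministic complexity, and [11] combines that construction with Hyde's. The maximal nondeterministic complexity has order $2^{n/2}$, by a construction of Gruber and Holzer [7] that joins a tree of prefixes to a tree of suffixes.

Our question concerns the range in between: *how much does knowing the length save on a set of $k$ words?* We know of no earlier result that saves more than a constant factor over $\mathrm{nsc}(F)$ on typical sets.

**Definition 3.** A *$k$-set* is a subset of $\{0,1\}^n$ of size $k=k(n)$. A property holds for *almost all* $k$-sets if the proportion of $k$-sets having it tends to 1 as $n\to\infty$.

Table 1 collects our answers for typical sets. The worst case is treated in Theorem 6.

| number of words | $s'_N(F)$ for almost all $k$-sets | Theorem |
|---|---|---|
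| $\omega(n^2)\le k\le 2^{o(n)}$ | at most $(1/3+o(1))\,kn$ | 11 |
| $n^{\omega(1)}\le k\le 2^{o(n)}$ | $kn/(\log k)^{1+o(1)}$ | 5, 11 |
| $n^{\omega(\log\log n)}\le k\le 2^{o(n)}$ | $(1+o(1))\,kn/\log k$ | 9 |
| $k=\lfloor 2^{\alpha n}\rfloor$, $0<\alpha\le 1/3$ | between $(1/\alpha-2-o(1))k$ and $(1/\alpha+o(1))k$ | 9 |
| $k=\lfloor 2^{\alpha n}\rfloor$, $1/3<\alpha<1/2$ | $(1+o(1))\,k$ | 12 |

Table 1: Length-restricted complexity of typical sets.

Whenever we speak of almost all $k$-sets, we assume that $k\le 2^{\alpha n}$ for a fixed $\alpha<1/2$. Then $k$ independent uniform words are distinct with probability $1-o(1)$, and given that they are distinct they form a uniform $k$-set. We therefore work with independent words.

**Connection to additive combinatorics.** Counting automata gives a lower bound only of order $\sqrt{kn}$, since an NFA can have quadratically many edges. We show instead that the times at which the states are visited form sets with few repeated differences. We then apply the averaging argument that Erdős and Turán [3] used for Sidon sets.

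For the upper bound we route the words along lines in a torus, in nearly orthogonal directions. This geometry is borrowed from the Ruzsa–Szemerédi graphs of Fischer et al. [4], refined by Goel, Kapralov and Khanna [6]. We add a congruence condition on path lengths, which takes the place of the parity argument in Hyde's proof.

## Splicing accepting paths

For a word $w$ we write $w(s,t]$ for the factor consisting of letters $s+1,\dots,t$, and we say that it occurs *at position $s$*.

Throughout this section $M$ is an NFA with $q$ states and $L(M)\cap\{0,1\}^n=F$. For each $w\in F$ fix an accepting path, and let $\rho_w(t)$ be its state after $t$ letters.

**Definition 4.** A *visit* is a pair $(w,t)$ with $w\in F$ and $0\le t\le n$. Its *time* is $t$ and its *state* is $\rho_w(t)$. It *has offset* $\delta\ge1$ if $\rho_w(t)=\rho_{w'}(t+\delta)$ for some $w'\in F$.

A visit may have many offsets. Part 1 of the next lemma is the usual fooling set observation [5].

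**Lemma 1.**

1. If $\rho_w(t)=\rho_{w'}(t)$, then $w(0,t]\,w'(t,n]\in F$.
2. If $s<t$ and the visits $(w,s)$ and $(w,t)$ both have offset $\delta$, then $w(s,t]$ occurs at position $s+\delta$ in some word of $F$.

*Proof.* For part 1, switch paths at time $t$. For part 2, let $\rho_w(s)=\rho_{w'}(s+\delta)$ and $\rho_w(t)=\rho_{w''}(t+\delta)$. Switching paths twice shows that $M$ accepts

$$w'(0,s+\delta]\;\,w(s,t]\;\,w''(t+\delta,n].$$

This word has length $n$, so it belongs to $F$. □

**Lemma 2.** Let $T_1,\dots,T_q$ be subsets of an interval of $n'$ integers, and let $G=\sum_x|T_x|$. Let $B_\delta$ be the number of pairs $(x,t)$ with $t\in T_x$ and $t+\delta\in T_x$. Then for each integer $D\ge1$,

$$D^2G^2\le q\,(n'+D-1)\Big(DG+2\sum_{\delta=1}^{D-1}(D-\delta)B_\delta\Big).$$

*Proof.* Let $I$ range over the $n'+D-1$ intervals of $D$ integers that meet the given interval. Each point of the given interval lies in $D$ of them, and two such points at distance $\delta<D$ lie together in $D-\delta$ of them. Hence $\sum_{x,I}|T_x\cap I|=DG$, and $\sum_{x,I}|T_x\cap I|^2$ is the expression in large parentheses. Apply the Cauchy–Schwarz inequality. □

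**Theorem 5.** *Almost all $k$-sets $F$ satisfy*

$$s'_N(F)\ge(1-o(1))\,k\,\max\Big(1,\ \frac{n-2\log k}{\log(kn^2)}\Big)$$

*and* $\mathrm{nsc}(F)\ge(1-o(1))\,k(n-2\log k)$.

*Proof.* Put $m=\lceil\log(kn^2)\rceil$ and $n'=n-2m+1$, so that $n'=(1-o(1))(n-2\log k)$. Call a visit $(w,t)$ *good* if $m\le t\le n-m$ and each of the factors $w(t-m,t]$ and $w(t,t+m]$ occurs only once in $F$, counting all words and all positions. This notion does not depend on $M$.

In independent uniform words, the factors of length $m$ at two different places agree with probability $2^{-m}$. This is true even if they overlap, as one sees by revealing the letters from left to right. So each of the $kn'$ visits with $m\le t\le n-m$ fails to be good with probability at most $2kn2^{-m}\le 2/n$. By Markov's inequality, for almost all $F$ the number of good visits is

$$G=(1-o(1))\,kn'.$$

Fix such an $F$, and any $M$ as above.

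*Good visits with the same time have different states.* Suppose that $(w,t)$ is good and $\rho_w(t)=\rho_{w'}(t)$. By Lemma 1 the word $w(0,t]\,w'(t,n]$ is in $F$. It contains $w(t-m,t]$, so it equals $w$. Then $w'$ contains $w(t,t+m]$, so $w'=w$. In particular $q\ge G/n'=(1-o(1))k$.

*Each word has at most $m$ good visits with a given offset $\delta$.* Otherwise two of them, $(w,s)$ and $(w,t)$, satisfy $t-s\ge m$. By Lemma 1 the factor $w(s,s+m]$ then also occurs at position $s+\delta$, although $(w,s)$ is good.

Let $T_x$ be the set of times of the good visits with state $x$. The two claims give $\sum_x|T_x|=G$ and $B_\delta\le km$. Apply Lemma 2 with $D=\lceil n'/\sqrt m\,\rceil$. Since $G/D\le k\sqrt m$, we obtain

$$q\ge\frac{G^2}{(n'+D-1)(G/D+km)}\ge\frac{G^2}{kn'm\,(1+m^{-1/2})^2}=(1-o(1))\frac{kn'}{m}.$$

Finally, suppose $L(M)=F$. Then no visit has an offset, because a single switch would produce an accepted word of the wrong length. So all good visits have different states, and $q\ge G$. □

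The same two lemmas give a larger bound for sets in which few shifts allow a long repetition.

**Lemma 3.** There is an infinite binary word $\zeta$ with the following property. If $R_\delta$ is the greatest length of a factor that occurs in $\zeta$ at two positions differing by $\delta$, then

$$\sum_{\delta=1}^{Y}(R_\delta+1)\le 80Y\qquad\text{for all }Y\ge1.$$

*Proof.* Let $\nu_p(t)$ be the exponent of the prime $p$ in $t$. Put $\zeta=\beta_1\beta_2\cdots$, where

$$\beta_t=1\,1\,0\,a_t\,0\,b_t\,0,\qquad a_t=\nu_2(t)\bmod 2,\qquad b_t=\nu_3(t)\bmod 2.$$

The factor $11$ occurs exactly at the positions divisible by 7, and every factor of length 8 contains it. So $R_\delta\le7$ when $7\nmid\delta$.

Now let $\delta=7\gamma$, with $i=\nu_2(\gamma)$ and $j=\nu_3(\gamma)$. Any $2^{i+2}$ consecutive positive integers include a $t$ with $\nu_2(t)=i+1$. For this $t$ we have $\nu_2(t+\gamma)=i$, so $\beta_t\ne\beta_{t+\gamma}$. The same argument works for the prime 3. Thus a factor repeated at distance $\delta$ contains fewer than

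$$P=\min(2^{i+2},3^{j+2})\le 6\cdot2^{i/2}3^{j/2}$$

complete blocks $\beta_t$, and $R_\delta+1\le 7P+6\le 9P$. At most $Y/(7\cdot2^i3^j)$ values $\delta\le Y$ have the given $i$ and $j$. So the sum is at most

$$8Y+\frac{54Y}{7}\sum_{i,j\ge0}2^{-i/2}3^{-j/2}\le 80Y.\qquad\square$$

**Theorem 6.** *For $n\ge1$ and $1\le k\le 2^{\lfloor n/2\rfloor}$, the maximum of $s'_N(F)$ over all $k$-sets is $\Theta\big(k(n-2\log k+1)\big)$, with absolute implied constants.*

*Proof.* Put $e=\lceil\log k\rceil$ and $n'=n-2e+1\ge1$. Then $n'\le n-2\log k+1\le 3n'$.

For the upper bound, take a binary tree of prefixes and a binary tree of suffixes, each of depth $\max(e-1,0)$. Join them by a private path for each word. This uses $O(kn')$ states.

For the lower bound, let $z$ be the prefix of $\zeta$ of length $n-2e$. Choose $U\subseteq\{0,1\}^e$ of size $k$, and let

$$F=\{uzu:u\in U\}.$$

Let $T_x$ be the set of times in $[e,n-e]$ at which state $x$ is visited. Since $uzu'\notin F$ for $u\ne u'$, part 1 of Lemma 1 gives $G=\sum_x|T_x|=kn'$.

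Suppose that $(w,s)$ and $(w,t)$ have offset $\delta$, where $e\le s<t\le n-e-\delta$. By part 2 of Lemma 1, the factor $w(s,t]$ occurs in $z$ at two positions differing by $\delta$, so $t-s\le R_\delta$. Hence $B_\delta\le k(R_\delta+1)$. Lemma 2 with $D=n'$ and Lemma 3 now give $G^2\le 2q\,(G+160kn')$. That is, $q\ge kn'/322$. □

## Combining Hyde and Ruzsa–Szemerédi

We shall cut the words into blocks of length $\ell$, and let up to $\ell$ equal blocks share a path. A simple case to keep in mind is $\ell=3$. The shared paths sit at the points of a cubic grid, and each word crosses the cube parallel to one of the three axes. A congruence modulo 3 forces an accepting path to leave through the face opposite the one where it entered. It then has only enough letters to go straight.

**Definition 7.** Let $1\le g\le h$ be integers. An *$(\ell,d,h,g)$-system* consists of vectors $v_0,\dots,v_{\ell-1}\in\mathbb Z_{\ge0}^d$, each having some coordinate equal to 1, such that

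$$\langle v_i,v_i\rangle=h,\qquad\langle v_i,v_j\rangle\le h-g\quad(i\ne j).$$

Given such a system and $n\ge2\ell$, put $H=h\lfloor n/\ell\rfloor$ and $X=(\mathbb Z/H\mathbb Z)^d$. For $x\in X$, let $f_i(x)\in\{0,\dots,H-1\}$ be the residue of $\langle v_i,x\rangle$, and let

$$S_i=\{x\in X:f_i(x)<g\}.$$

Because $v_i$ has a coordinate equal to 1, the function $f_i$ takes all its values equally often. So every $S_i$ has size $\sigma=gH^{d-1}$.

**Lemma 4.** Let $1\le J\le\lfloor n/\ell\rfloor$, and let $y_1,\dots,y_J\in X$ satisfy $y_{j+1}=y_j+v_{c_j}$ for $j<J$. If $y_1\in S_i$ and $y_J\in S_i+(J-1)v_i$, then every $c_j$ equals $i$.

*Proof.* The integer

$$f_i(y_1)+\sum_{j<J}\langle v_i,v_{c_j}\rangle$$

lies in $[0,H)$, so it equals $f_i(y_J)$. The same calculation with all steps equal to $v_i$ shows that $f_i\ge(J-1)h$ on $S_i+(J-1)v_i$. If some $c_j\ne i$, however, then $f_i(y_J)\le(g-1)+(J-1)h-g<(J-1)h$. □

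**Theorem 8.** *Suppose that for each large $n$ we are given an $(\ell,d,h,g)$-system with $n\ge2\ell$, and that $\ell^2\,2^\ell\sigma=o(k)$. Then almost all $k$-sets $F$ satisfy*

$$s'_N(F)\le(1+o(1))\,\frac hg\cdot\frac{kn}{\ell}.$$

*The automaton can be chosen with exactly $k$ accepting paths of length $n$.*

*Proof.* For $0\le i<\ell$ write

$$n=i+J_i\ell+r_i,\qquad1\le r_i\le\ell.$$

Then $1\le J_i\le\lfloor n/\ell\rfloor$, and the numbers $r_i$ are pairwise incongruent modulo $\ell$.

*Construction.* Independently for each word $w\in F$, choose a uniform *class* $i\in\{0,\dots,\ell-1\}$ and then a uniform *origin* $y\in S_i$. Factor the word as

$$w=p\,b_1\cdots b_{J_i}\,s,\qquad|p|=i,\quad|b_j|=\ell,\quad|s|=r_i.$$

We say that the $j$th *block* of $w$ has class $i$, *content* $b_j$, and *site* $y+(j-1)v_i$. Let $c_i(x,b)$ be the total number of blocks with class $i$, site $x$, and content $b$.

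The automaton has three kinds of states.

- There is a state $P_u$ for each word $u$ with $|u|<\ell$, and an edge labeled $a$ from $P_u$ to $P_{ua}$ whenever both states exist. The start state is $P_\lambda$, where $\lambda$ is the empty word.
- There is a state $Q_u$ for each word $u$ with $|u|<\ell$, and an edge labeled $a$ from $Q_{au}$ to $Q_u$ whenever both states exist. The only accept state is $Q_\lambda$.
- For each $x\in X$ and $b\in\{0,1\}^\ell$ there are $\max_ic_i(x,b)$ *tracks* with site $x$ and content $b$. A track is a path of $\ell$ new states whose edges spell the last $\ell-1$ letters of $b$.

Assign each block to a track with the same site and content, in such a way that *no track receives two blocks of the same class*. There are enough tracks for this. Then add the following *links* for each word $w$.

- An entry link goes from $P_p$ to the first state of the track of the first block. Its label is the first letter of $b_1$.
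- For each $j<J_i$, a link goes from the last state of the track of block $j$ to the first state of the track of block $j+1$. Its label is the first letter of $b_{j+1}$.
- Write $s=as'$ with $a$ a letter. An exit link labeled $a$ goes from the last state of the track of the last block to $Q_{s'}$.

Every $w\in F$ is now accepted along its intended path.

*No other path of length $n$ accepts.* An accepting path leaves the prefix tree by an entry link, runs through some number $J\ge1$ of complete tracks, and reaches the suffix tree by an exit link. For each link on the path choose an *owner*, that is, a word for which the link was added.

Let the owner $w$ of the entry link have class $i$, and let the owner of the exit link have class $i'$. If the path has length $n$, then

$$i+J\ell+r_{i'}=n=i+J_i\ell+r_i.$$

Reducing modulo $\ell$ gives $i'=i$, and then $J=J_i$. The sites of the $J$ tracks therefore start in $S_i$ and end in $S_i+(J-1)v_i$. A link between tracks whose owner has class $c$ changes the site by $v_c$. By Lemma 4, all the owners have class $i$.

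The first track carries the first block of $w$ and no other block of class $i$. So the next link is the one that follows this block of $w$. By induction, the whole path is the intended path of $w$.

*Counting states.* The two trees have fewer than $2^{\ell+1}=o(k)$ states. Put

$$\mu=\frac{k}{\ell\,2^\ell\sigma},$$

so that $\ell=o(\mu)$ by hypothesis. If the $j$th block of a word has class $i$ and site $x$, then $j=\lfloor f_i(x)/h\rfloor+1$, and the origin is $x-(j-1)v_i$. Hence each word contributes at most 1 to $c_i(x,b)$, and it does so with probability either $0$ or $1/(\ell\sigma2^\ell)$.

The words are independent, so $c_i(x,b)$ has mean and variance at most $\mu$. Consequently $\max_ic_i(x,b)\le\mu+E(x,b)$, where

$$E(x,b)=\Big(\sum_i\big(c_i(x,b)-\mathbb E\,c_i(x,b)\big)^2\Big)^{1/2}$$

has expectation at most $\sqrt{\ell\mu}=o(\mu)$. Apply Markov's inequality to $\sum_{x,b}E(x,b)$. With probability $1-o(1)$, the number of states on tracks is at most

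$$(1+o(1))\,\ell\,|X|\,2^\ell\mu=(1+o(1))\frac{kH}{g}\le(1+o(1))\,\frac hg\cdot\frac{kn}{\ell}.$$

So for almost all $F$ some choice of classes and origins achieves this bound. □

To match Theorem 5 we need $\ell$ close to $\log k$ and $g$ close to $h$, in a small dimension.

**Theorem 9** (Main theorem)**.** *Suppose that $\log k/(\log n\,\log\log n)\to\infty$, and that $k\le2^{\alpha n}$ for a fixed $\alpha<1/2$. Then almost all $k$-sets $F$ satisfy*

$$(1-o(1))\,\frac{k(n-2\log k)}{\log k}\le s'_N(F)\le(1+o(1))\,\frac{kn}{\log k}.$$

*In particular, if also $\log k=o(n)$, then*

$$s'_N(F)=(1+o(1))\,\frac{kn}{\log k}.$$

*Proof.* The lower bound is Theorem 5, since $\log(kn^2)=(1+o(1))\log k$.

For the upper bound, fix $0<\epsilon<1/2$ and put

$$\ell=\lfloor(1-\epsilon)\log k\rfloor,\qquad h=\lceil\log\ell\rceil,\qquad a=\lceil4^{1/\epsilon}\rceil.$$

Given a string in $\{1,\dots,a\}^h$, the number of strings that agree with it in at least $\epsilon h$ places is at most $2^ha^{h-\epsilon h}\le2^{-h}a^h$. Choosing greedily, we find $2^h\ge\ell$ strings, any two of which agree in fewer than $\epsilon h$ places.

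Keep $\ell$ of these strings, and replace each symbol by the corresponding unit vector in $\{0,1\}^a$. The result is an $(\ell,ah,h,g)$-system with

$$g=h-\lfloor\epsilon h\rfloor\ge(1-\epsilon)h.$$

We have $n\ge2\ell$. Also $h\le\ell$, so $H\le n$ and

$$\log\sigma\le ah\log n=O(\log n\,\log\log k).$$

This is $o(\log k)$. Indeed, when $\log k\le\log^2n$ we have $\log\log k\le2\log\log n$ and can use the hypothesis. Otherwise $\log n\le\sqrt{\log k}$.

Thus $\ell^22^\ell\sigma\le k^{1-\epsilon+o(1)}=o(k)$, and Theorem 8 gives

$$s'_N(F)\le\frac{1+o(1)}{(1-\epsilon)^2}\cdot\frac{kn}{\log k}$$

for almost all $F$. As $\epsilon$ was arbitrary, the theorem follows. □

**Corollary 10.** *If $n^{\omega(\log\log n)}\le k\le2^{o(n)}$, then almost all $k$-sets $F$ satisfy*

$$\frac{\mathrm{nsc}(F)}{s'_N(F)}=(1+o(1))\log k,\qquad\frac{\max_{|F'|=k}s'_N(F')}{s'_N(F)}=\Theta(\log k).$$

*Proof.* Private paths give $\mathrm{nsc}(F)\le kn+1$, so $\mathrm{nsc}(F)=(1+o(1))kn$ by Theorem 5. Now use Theorems 6 and 9. □

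So for this measure of complexity, random sets are far from being the hardest ones.

**Remark 1.** The path-based complexity $A_N^\pi(F)$ of [9] adds the requirement that there be only $|F|$ accepting paths of length $n$. Our automata meet this requirement, and our lower bound does not use it. Hence Theorem 9 holds for $A_N^\pi$ as well.

We end with smaller and larger values of $k$. Theorem 11 shows that Hyde's constant $1/2$ is already beaten when $k/n^2\to\infty$.

**Theorem 11.**

1. *Let $c\ge2$ be a fixed integer. If $k/n^{c-1}\to\infty$, then almost all $k$-sets satisfy $s'_N(F)\le(1+o(1))\,kn/c$.*
2. *For each $\epsilon>0$ there is a $C$ such that, if $k\ge n^C$, then almost all $k$-sets satisfy $s'_N(F)\le kn/(\log k)^{1-\epsilon}$.*

*Proof.* For part 1, apply Theorem 8 to the unit vectors in $\mathbb Z^c$. They form a $(c,c,1,1)$-system with $\sigma\le n^{c-1}$.

For part 2 we use points on a sphere, as Behrend [1] did. Fix an integer $e\ge5$ with $2/(e-2)<\epsilon$, and put

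$$C=4e,\qquad\ell=\lfloor\tfrac12\log k\rfloor,\qquad B=\lceil(e\ell)^{1/(e-2)}\rceil.$$

The $B^e$ vectors in $\{1\}\times\{0,\dots,B-1\}^e$ have squared norms between 1 and $eB^2$. So at least $B^{e-2}/e\ge\ell$ of them have the same squared norm $h=O(\ell^{2/(e-2)})$. Distinct integer vectors of squared norm $h$ have inner product at most $h-1$, so we obtain an $(\ell,e+1,h,1)$-system.

For large $n$ we have $h\le\ell$. Hence $\sigma\le n^e\le k^{1/4}$ and $\ell^22^\ell\sigma=o(k)$. Theorem 8 gives $s'_N(F)=O(kn\,\ell^{2/(e-2)-1})$, which suffices. □

When $k$ is large enough, a single shared block per word will do, and each word costs only one state.

**Theorem 12.** *Let $k=2^{(\alpha+o(1))n}$ with $1/3<\alpha<1/2$. Then almost all $k$-sets satisfy $s'_N(F)=(1+o(1))\,k$.*

*Proof.* The lower bound is in Theorem 5. Let $\ell=\lceil n/3\rceil$, and factor each word as $w=pbs$ with $|p|=|b|=\ell$ and $1\le|s|\le\ell$. Let $K$ be the largest number of words that have the same middle part $b$. Since $k/2^\ell$ is exponentially large in $n$, Chernoff's bound and a union bound over $b$ give $K=(1+o(1))k/2^\ell$ for almost all $F$.

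A de Bruijn cycle of order $\ell$ is a directed cycle with $2^\ell$ labeled edges in which every word of length $\ell$ is spelled by exactly one path. Take $K$ copies of it. Assign to each word the path spelling its middle part, using different copies for words with the same middle part. The assigned paths have distinct first states and distinct last states.

Add the two trees from the proof of Theorem 8. For a word $w=pbs$, write $p=p'a$ and $s=a's'$ with $a,a'$ letters. Add an edge labeled $a$ from $P_{p'}$ to the first state of the path of $w$, and an edge labeled $a'$ from its last state to $Q_{s'}$.

An accepting path of length $n$ makes exactly $\ell$ steps inside one cycle. If it enters by the edge added for $w$, it must therefore leave by the edge added for $w$, and so it spells $w$. The number of states is at most $K2^\ell+2^{\ell+1}=(1+o(1))k$. □

**Remark 2.** We have not determined the leading constant when $k=2^{\alpha n}$ with $0<\alpha\le1/3$. Nor do we know the least order of growth of $k$ for which typical sets beat the constant $1/2$.
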